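# Efficient Proximal Estimation under Irregular Designs of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quaini and Trojani estimate the minimum-norm (Ridgeless) coefficient of a singular or nearly-singular regression at rate $\sqrt n$ in fixed dimension, and obtain the oracle property under further conditions. We strengthen this result. Under their assumptions, one proximal step with a metric that diverges along the estimated kernel recovers the support and has asymptotic covariance no larger than their oracle covariance. No condition on the active block is needed. We determine exactly when the gain is strict, show that it can be arbitrarily large, and prove that the new covariance is the efficiency bound in Gaussian models. The theory extends to more regressors than observations when the limit design has rank $r$ with $\limsup r/n<1$. A restriction on the rank is necessary: for $p\gg n^2$, the minimax rate for an $s$-sparse Ridgeless estimand is $(s\log p/n)^{1/4}$, even if all nonzero eigenvalues of the design are of order one.

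**Keywords:** proximal operator; Ridgeless estimand; oracle property; efficiency bound; irregular designs; minimax rate.

**JEL classification:** C13, C51, C52, C55.

## 1 Introduction

Sparse estimators are commonly judged against an oracle that knows the relevant regressors and runs least squares on them (Fan and Li, 2001; Zou, 2006). This comparison is delicate when the population design approaches a singular matrix $Q$. The limit problem no longer identifies the coefficient vector, and penalized least squares converges slowly (Knight and Fu, 2000; Knight, 2008).

Quaini and Trojani (2022), henceforth QT, therefore target the Ridgeless estimand $\theta$, the projection of the coefficient vector on the range of $Q$. They keep the dimension $p$ fixed and take the population design to be $Q+\Delta/\tau_n$. Their main result for such designs has two parts.

- A spectrally truncated least-squares estimator $\check\beta$ has a Gaussian limit at rate $\sqrt n$ if the design is singular or $\sqrt n/\tau_n$ has a finite limit (their Section 4.4).
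- If that limit is centered and homoskedastic, an Adaptive Lasso proximal step recovers the support $\mathcal A$ of $\theta$. It has the oracle covariance $\sigma^2(Q_{\mathcal{AA}})^+$ if and only if a certain matrix identity holds. A second proximal step, when $Q_{\mathcal{AA}}$ is invertible, or a refit reaches the same covariance (their Section 4.5).

This paper starts from the observation that this oracle leaves information unused. The estimand belongs both to the active coordinate subspace and to the range of $Q$, and the range is also learned from the data. To use both restrictions, we study

$$
\hat\theta=\arg\min_{b\in\mathbb R^p}\Big\{\tfrac12(b-\check\beta)'W(b-\check\beta)+\sum_{j=1}^p w_j|b_j|\Big\},\qquad W=\check Q+\omega_n\check P. \tag{1}
$$

Here $\check Q$ is the truncated sample design and $\check P$ is the projector on its kernel. QT's one-step estimator has $\omega_n=1$. We let $\omega_n\to\infty$. Two classical ideas lie behind this choice: a singular covariance carries exact linear restrictions (Rao, 1971), and large weights enforce equality constraints in least squares (Van Loan, 1985).

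The first contribution concerns fixed dimension. Under QT's assumptions and Adaptive Lasso tuning, estimator (1) selects consistently. In the centered homoskedastic case, its asymptotic covariance is at most that of each of their three estimators. The improvement is strict exactly when their matrix identity fails.

The second contribution allows $p$ to exceed $n$, the rank to be proportional to $n$, and the near singularity to vanish arbitrarily slowly. We obtain the optimal rate for linear contrasts and, when the near singularity vanishes fast enough, the efficiency bound. The closest earlier results are those of Shao and Deng (2012) and Zhang and Politis (2022). They threshold ridge estimators of the projection on the row space of a fixed design, which gives selection consistency and, in the latter paper, a Gaussian approximation. For exactly singular designs, our selection step is essentially theirs. Their estimators, however, keep the variance of the unrestricted fit, and under near singularity their target is not $\theta$. Agarwal, Shah and Shen (2020) prove consistency of principal component regression for the minimum-norm coefficient with noisy regressors. What we add is an efficient limit law under both singular and nearly-singular designs.

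The third contribution treats designs of unrestricted rank. The usual sparse rate $(s\log p/n)^{1/2}$ (Raskutti, Wainwright and Yu, 2011) is then replaced by its square root. An unknown design covariance is known to obstruct the estimation of functionals of dense coefficients (Verzelen and Gassiat, 2018); Lu (2026) studies linear functionals in that setting. Here the obstruction appears with as few as three nonzero coefficients.

Section 2 sets up the framework and compares the oracle covariances. Section 3 treats fixed dimension and Section 4 growing dimension. The Supplementary Material (SM) contains all proofs.

## 2 Proximal estimation framework

### 2.1 Estimand and estimator

Consider $Y=X\beta+\varepsilon$ with $X\in\mathbb R^{n\times p}$ and a positive semidefinite limit design $Q$ of rank $r$. Write $\Pi_{\mathcal E}$ for the orthogonal projector on a subspace $\mathcal E$, and set

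$$
\mathcal R=\operatorname{Range}(Q),\qquad \Pi=\Pi_{\mathcal R},\qquad P=I-\Pi .
$$

The Ridgeless estimand is $\theta=\Pi\beta$, which we assume nonzero. Let $\mathcal A$ be its support and $\mathcal S$ the space of vectors supported on $\mathcal A$. Define

$$
\mathcal V=\mathcal S\cap\mathcal R,\qquad \mathcal T=\mathcal S\cap\mathcal V^\perp,\qquad \varrho=\min\{\|Pb\|:b\in\mathcal T,\ \|b\|=1\},
$$

with $\varrho=1$ if $\mathcal T=\{0\}$. Then $\theta\in\mathcal V$ and $0<\varrho\le1$.

For a symmetric matrix $B$, put $B_{\mathcal E}^+=(\Pi_{\mathcal E}B\Pi_{\mathcal E})^+$. If $B$ is positive definite on $\mathcal E$ and the columns of $F$ form a basis of $\mathcal E$, then

$$
B_{\mathcal E}^+=F(F'BF)^{-1}F'. \tag{2}
$$

In particular, $W_{\mathcal E}^+W$ is the projection on $\mathcal E$ in the metric $W$.

Following QT, obtain $\check Q$ from $X'X/n$ by setting to zero all eigenvalues at most $\nu_n>0$. Their modified Ridgeless estimator is $\check\beta=\check Q^+X'Y/n$. In (1) we allow $w_j\in[0,\infty]$, with $\infty\cdot0=0$. The minimizer is unique because $W\succ0$, and we denote its support by $\hat{\mathcal A}$.

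### 2.2 Oracle geometry

For $0\le\omega<\infty$, let

$$
C_\omega=(Q+\omega P)_{\mathcal S}^+\,Q\,(Q+\omega P)_{\mathcal S}^+,\qquad C_\infty=Q_{\mathcal V}^+ .
$$

Up to the factor $\sigma^2$, $C_0=Q_{\mathcal S}^+$ is QT's oracle covariance, $C_1$ is the covariance of their one-step estimator, and $C_\infty$ is the covariance of least squares on $\mathcal V$.

**Proposition 1 (Comparison of oracle covariances).** *Let $q=\operatorname{Rank}(Q_{\mathcal{AA}})$.*

*(i) There are linearly independent vectors $b_1,\dots,b_q$ and numbers $\gamma_k\ge0$ such that*

$$
C_\omega=\sum_{k=1}^q\frac{b_kb_k'}{(1+\omega\gamma_k)^2},\qquad C_\infty=\sum_{k:\gamma_k=0}b_kb_k' .
$$

*(ii) We have $C_\infty\preceq C_1\preceq C_0$. Both differences have rank $q-\dim\mathcal V$, and they vanish if and only if*

$$
\Pi_{\mathcal S}\operatorname{Kernel}(Q)\subseteq\operatorname{Kernel}(Q). \tag{3}
$$

*(iii) The inclusion $\theta_{\mathcal A}\in\operatorname{Range}(Q_{\mathcal{AA}})$ always holds.*

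Condition (3) says that every exact linear relation among the regressors splits into one among active regressors and one among inactive regressors. QT's covariance identity is the equation $C_1=C_0$, so it holds exactly when there is nothing to gain. Part (iii) shows that their active-block compatibility assumption is automatic.

**Example 1 (Levels and differences).** Let $z_1,\dots,z_s$ be independent standard normal variables. Take the regressors $(z_1,\dots,z_s,z_1-z_2,\dots,z_{s-1}-z_s)$, with $\theta$ equal to one on the levels and zero on the differences. Then $Q_{\mathcal{AA}}=I_s$ and $\mathcal V=\operatorname{span}(\theta)$. Each active coefficient has variance $\sigma^2$ under $C_0$ and $\sigma^2/s$ under $C_\infty$.

## 3 Asymptotic properties in fixed dimension

**Assumption 1 (Benchmark limit).** The objects $p$, $Q$ and $\theta$ do not depend on $n$, and

$$
\check Q\to_{\Pr}Q,\qquad \|\check P-P\|=O_{\Pr}(n^{-1/2}),\qquad \sqrt n(\check\beta-\theta)\to_d\eta .
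$$

Assumption 1 holds in every case of QT's limit theorem for $\check\beta$, including the cases with drift. The first and third statements are their conclusions. For the second, $\check P=P$ with probability tending to one under regular and singular designs. Under nearly-singular designs, their conditions give $\|X'X/n-Q\|=O_{\Pr}(n^{-1/2})$, and the spectral projector inherits this rate.

**Theorem 1 (Weak limit under a diverging metric).** *Let Assumption 1 hold, take $w_j=\lambda_n/|\check\beta_j|$, and suppose that*

$$
\sqrt n\lambda_n\to0,\qquad \omega_n\to\infty,\qquad \omega_n/(n\lambda_n)\to0 .
$$

*Then $\Pr(\hat{\mathcal A}=\mathcal A)\to1$ and*

$$
\sqrt n(\hat\theta-\theta)\to_d Q_{\mathcal V}^+Q\eta+(I-Q_{\mathcal V}^+Q)P_{\mathcal T}^+P\eta . \tag{4}
$$

*If $\eta=Q^+Z$, the limit is $Q_{\mathcal V}^+Z$. If also $Z\sim N(0,\sigma^2Q)$, its law is $N(0,\sigma^2C_\infty)$.*

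QT require $\sqrt n\lambda_n\to0$ and $n\lambda_n\to\infty$. Under these conditions $\omega_n=\sqrt{n\lambda_n}$ is admissible, so no new tuning parameter is needed. The active block may be singular, and there is no second stage.

**Example 2 (Example 1, continued).** For $s=2$, the numbers in Proposition 1 are $\gamma_1=0$ and $\gamma_2=2/3$. Either active coefficient has asymptotic variance $\sigma^2$ under QT's two-stage and refitted estimators, $0.68\sigma^2$ under their one-step estimator, and $0.5\sigma^2$ under Theorem 1.

## 4 Irregular designs of growing dimension

From now on, all objects except the constant $K\ge1$ may depend on $n$. The results hold along arbitrary sequences of models that satisfy the assumptions.

### 4.1 Singular and nearly-singular designs

We describe the design as a low-rank matrix plus a perturbation whose size is measured by $\delta_n\to0$.

**Assumption 2 (Perturbed low-rank design).** We have

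$$
X=X_0+M+N,\qquad Y=X_0\theta+(M+N)\zeta+e,
$$

where $\theta\in\mathcal R$ and $\zeta$ are deterministic with norms at most $K$, and:

(a) With probability tending to one, $X_0$ has row space $\mathcal R$ and its nonzero singular values are at least $\sqrt n/K$.

(b) The matrix $M$ is a function of $X_0$, with $\|M\|=O_{\Pr}(\sqrt n\,\delta_n)$, and $\|N\|=O_{\Pr}(\sqrt{n\delta_n})$. Given $X_0$, the variable $a'Nb$ is sub-Gaussian with variance proxy $K\delta_n$ for all unit vectors $a,b$.

(c) Given $(X_0,N)$, the variable $a'e$ is sub-Gaussian with variance proxy $K$ for every unit vector $a$.

Singular designs have $\delta_n=0$. The choice $\zeta=\beta$ gives the usual linear model. The choice $\zeta=0$, $M=0$ gives QT's example of regressors averaged over $m_n$ noisy measurements, with $\delta_n$ of order $(1+p/n)/m_n$ when all errors are independent and sub-Gaussian. Assumption 2 places no upper bound on the eigenvalues of the design. It does restrict tails, which Assumption 1 does not.

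### 4.2 Asymptotic distribution and oracle property

In growing dimension we clip the adaptive weights. For a threshold $t_n>0$, we require

$$
w_j=\infty\ \text{ if }|\check\beta_j|\le t_n,\qquad w_j=0\ \text{ if }|\check\beta_j|\ge2t_n, \tag{5}
$$

and leave the other weights unrestricted.

**Theorem 2 (Estimation in any dimension).** *Let Assumption 2 hold, with $\nu_n\to0$ and $\delta_n/\nu_n\to0$. Let $u=u_n$ be deterministic unit vectors.*

*(i) The benchmark satisfies $\|\check\beta-\theta\|_\infty=O_{\Pr}\big(\sqrt{\log(2p)/n}+\delta_n\big)$ and*

$$
u'(\check\beta-\theta)=u'X_0^+e+O_{\Pr}\big(\delta_n+\sqrt{\delta_n/n}\big).
$$

*(ii) Suppose that (5) holds, $\omega_n\ge1$, and*

$$
\sqrt{\log(2p)/n}+\omega_n\delta_n=o(t_n),\qquad \liminf_n\ \min_{j\in\mathcal A}|\theta_j|/t_n>2. \tag{6}
$$

*Then $\Pr(\hat{\mathcal A}=\mathcal A)\to1$ and $u'(\hat\theta-\theta)=O_{\Pr}(n^{-1/2}+\omega_n\delta_n)$.*

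*(iii) Suppose in addition that $Q\succeq\Pi/K$, $\|Q_{\mathcal{AA}}\|\le K$, $\|(X_0'X_0/n-Q)_{\mathcal{AA}}\|\to_{\Pr}0$, and*

$$
\omega_n\varrho^2\to\infty,\qquad \sqrt n\,\omega_n\delta_n\to0. \tag{7}
$$

*Then $\|W_{\mathcal S}^+-Q_{\mathcal V}^+\|\to_{\Pr}0$ and*

$$
\sqrt n\,u'(\hat\theta-\theta)=u'Q_{\mathcal V}^+X_0'e/\sqrt n+o_{\Pr}(1).
$$

Parts (i) and (ii) include the regime $\sqrt n\delta_n\to\infty$, which QT's limit theorem excludes. Weights $\omega_n$ satisfying (7) exist whenever $\sqrt n\delta_n=o(\varrho^2)$, and hence always under a singular design. No restricted eigenvalue condition is used, so active regressors may be exact duplicates.

**Corollary 1 (Gaussian designs).** *Let $X$ have independent $N(0,\Sigma)$ rows, and let $Y=X\beta+e$ with $\|\beta\|\le K$. Let the errors be independent of $X$ and i.i.d. from a fixed centered sub-Gaussian law with variance $\sigma^2>0$. Suppose that $Q\succeq\Pi/K$, $r/n\to\kappa<1$, and*

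$$
\delta_n:=\|\Sigma-Q\|+\operatorname{tr}(P\Sigma P)/n\to0 .
$$

*Then Assumption 2 holds. With $\nu_n$ as in Theorem 2:*

*(i) If $\sqrt n\delta_n\to0$ and $u'Q^+u\to v_0$, then $\sqrt n\,u'(\check\beta-\theta)\to_dN\big(0,\sigma^2v_0/(1-\kappa)\big)$.*

*(ii) If (5)–(7) hold, $\|Q_{\mathcal{AA}}\|\le K$, and $u'Q_{\mathcal V}^+u\to v$, then $\Pr(\hat{\mathcal A}=\mathcal A)\to1$ and*

$$
\sqrt n\,u'(\hat\theta-\theta)\to_dN(0,\sigma^2v).
$$

*The variance is estimated consistently by $\hat\sigma^2u'W_{\hat{\mathcal S}}^+u$, where $\hat{\mathcal S}$ is the coordinate subspace of $\hat{\mathcal A}$ and $\hat\sigma^2=\|Y-X\check\beta\|^2/(n-\operatorname{Rank}\check Q)$.*

The proximal step thus also removes the inflation factor $1/(1-\kappa)$. In QT's parameterization $\Sigma=Q+\Delta/\tau_n$, we have $\delta_n\le\|\Delta\|(1+p/n)/\tau_n$. Their no-drift condition $\sqrt n=o(\tau_n)$ therefore remains sufficient for all $p=O(n)$, provided $\|\Delta\|$ and $1/\varrho$ are bounded.

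### 4.3 Efficiency bounds

Neither the variance in Corollary 1(ii) nor the term $\delta_n$ in Theorem 2 can be improved.

**Proposition 2 (Optimality).**

*(i) In Corollary 1(ii), let the errors be Gaussian and $v>0$. Put $h=Q_{\mathcal V}^+u$ and $\beta_c=\beta+ch/\sqrt n$. For bounded $c$ and large $n$, the estimand $\theta_c=\Pi\beta_c$ has support $\mathcal A$. Let $L\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Every estimator sequence $\hat g_n$ satisfies*

$$
\lim_{C\to\infty}\liminf_n\sup_{|c|\le C}\mathbb E_cL\big(\sqrt n(\hat g_n-u'\theta_c)\big)\ge\mathbb EL\big(N(0,\sigma^2v)\big),
$$

*even if it uses $\mathcal A$, $Q$ and $\Sigma$. Equality holds for $\hat g_n=u'\hat\theta$.*

*(ii) For every $\delta\in(0,1/2]$ there are two Gaussian models with $p=2$, $r=1$, $Q=\Pi$, $\|\beta\|=1$, the same support and $\delta_n\le2\delta$, such that the data have the same law and the Ridgeless estimands are $\sin(\delta/2)$ apart.*

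The two parts show that the rate $n^{-1/2}+\delta_n$, attained in Theorem 2(ii) with $\omega_n=1$, is optimal. By part (ii), a centered $\sqrt n$ limit along all admissible sequences requires $\sqrt n\delta_n\to0$. Like every oracle statement, part (i) concerns coefficients separated from zero and says nothing about inference on weak coefficients (Leeb and Pötscher, 2008).

### 4.4 Designs of unrestricted rank

Let $\mathcal C(p,s)$ be the class of models $Y=X\theta+e$ in which:

- $X$ has independent $N(0,Q)$ rows, and $e\sim N(0,I_n)$ is independent of $X$;
- $Q$ has nonzero eigenvalues in $[1/4,2]$ and diagonal entries in $[1/2,1]$;
- $\theta\in\operatorname{Range}(Q)$ has norm at most one and at most $s$ nonzero entries.

Set $\mu_n=\sqrt{s\log p/n}$. If $\limsup r/n<1$, keeping the $s$ entries of $\check\beta$ of largest modulus gives Euclidean error at most $2\sqrt{2s}\|\check\beta-\theta\|_\infty=O_{\Pr}(\mu_n)$. For arbitrary rank, we use subset selection with ridge shrinkage (Mazumder, Radchenko and Dedieu, 2023):

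$$
\tilde\theta\in\arg\min_{\|b\|_0\le s}\big\{\|Y-Xb\|^2/n+\mu_n\|b\|^2\big\}.
$$

This is a nonconvex proximal step from the ridge estimator, in the metric $X'X/n+\mu_nI$.

**Theorem 3 (Minimax rate without a rank condition).** *Let $p\to\infty$ and $\mu_n\to0$.*

*(i) We have $\sup_{\mathcal C(p,s)}\Pr\big(\|\tilde\theta-\theta\|>8\sqrt{\mu_n}\big)\to0$.*

*(ii) If $s\ge3$ and $p/n^2\to\infty$, then*

$$
\liminf_n\ \inf_{\hat b}\ \sup_{\mathcal C(p,s)}\Pr\big(\|\hat b-\theta\|\ge\sqrt{\mu_n}/7\big)\ge\tfrac12,
$$

*where the infimum is over all estimators.*

The Ridgeless estimand is thus consistently estimable at every rank, but the minimax rate is $(s\log p/n)^{1/4}$. The upper bound adapts the source-condition argument for Tikhonov regularization (Engl, Hanke and Neubauer, 1996). The lower bound hides the kernel of $Q$ among many inactive regressors. Its proof also shows that support recovery fails, although every active coefficient is much larger than $\sqrt{\log p/n}$. We do not determine the rate for ranks between $n$ and $n^2$.

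# Supplementary Material

Section A fixes notation and records standard facts. Section B states three supporting results. Section C proves the results of the main text, and Section D proves those of Section B.

## A Notation and standard facts

The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and vector and matrix remainders are measured in it. A variable $U$ is sub-Gaussian with variance proxy $v$ if $\mathbb Ee^{tU}\le e^{vt^2/2}$ for all $t$. The largest modulus of $p$ such variables is $O_{\Pr}(\sqrt{v\log(2p)})$. Below, $G$ is an $n\times k$ matrix of independent standard normal entries.

**(F1)** For matrices of equal size, $\|B^+-D^+\|\le2\max(\|B^+\|,\|D^+\|)^2\|B-D\|$ (Wedin, 1973).

**(F2)** If $k\le n$, all singular values of $G$ lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Thm. II.13). For any $k$ and $\Gamma\succeq0$, $\mathbb E\|G\Gamma^{1/2}\|\le\sqrt{n\|\Gamma\|}+\sqrt{\operatorname{tr}\Gamma}$ (Gordon, 1985).

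**(F3)** If $k\ge n$, the matrix $GG'$ has density proportional to $\det(B)^{(k-n-1)/2}e^{-\operatorname{tr}B/2}$ on $B\succ0$, and $\|a\|^2/\big(a'(GG')^{-1}a\big)\sim\chi^2_{k-n+1}$ for $a\ne0$ (Muirhead, 1982, Section 3.2).

**(F4)** If $J$ laws have pairwise Kullback–Leibler divergences at most $d$, every test between them has maximal error probability at least $1-(d+\log2)/\log J$ (Fano's inequality).

**(F5)** Suppose the log-likelihood ratio of $c$ against $0$ is $cZ_n-c^2\mathcal I/2+o_{\Pr}(1)$, with $Z_n\to_dN(0,\mathcal I)$ and $\mathcal I>0$. Suppose the target satisfies $\sqrt n(g_n(c)-g_n(0))\to c\dot g$. Then the local asymptotic minimax risk for a loss as in Proposition 2 is at least $\mathbb EL(N(0,\dot g^2/\mathcal I))$ (van der Vaart and Wellner, 1996, Thm. 3.11.5).

## B Supporting results

**Lemma B.1 (Inverse under a large kernel weight).** *Let $B\succeq0$ satisfy $b'Bb\le K\|b\|^2$ on $\mathcal S$ and $b'Bb\ge\|b\|^2/K$ on $\mathcal V$. Put $T=I-B_{\mathcal V}^+B$. For every $\omega>0$,*

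$$
(B+\omega P)_{\mathcal S}^+=B_{\mathcal V}^++T\,(T'BT+\omega P)_{\mathcal T}^+\,T',
$$

*and the last term has norm at most $(1+K^2)^2/(\omega\varrho^2)$.*

**Lemma B.2 (Dimension-free expansion).** *Let Assumption 2 hold, with $\nu_n$ as in Theorem 2, $\omega_n\ge1$ and $\omega_n\delta_n\to0$. Let $\mathcal E$ be a deterministic subspace containing $\theta$. Put $b=W_{\mathcal E}^+W\check\beta$ and $W_0=X_0'X_0/n+\omega_nP$. For deterministic unit vectors $u$,*

$$
\begin{aligned}
u'(b-\theta)&=u'(W_0)_{\mathcal E}^+X_0'e/n+O_{\Pr}\big(\omega_n\delta_n+\sqrt{\omega_n\delta_n/n}\big),\\
\|b-\theta\|_\infty&=O_{\Pr}\big(\sqrt{\log(2p)/n}+\omega_n\delta_n\big),\\
\|W_{\mathcal E}^+-(W_0)_{\mathcal E}^+\|&=O_{\Pr}\big(\sqrt{\omega_n\delta_n}\big).
\end{aligned}
$$

*The leading term in the first line is $O_{\Pr}(n^{-1/2})$.*

**Lemma B.3 (Shift of a Wishart matrix).** *If $k\ge n+4$ and $a\in\mathbb R^n$, the total variation distance between the laws of $GG'-aa'$ and $GG'$ is at most $\|a\|^2/\sqrt{8(k-n-3)}$.*

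## C Proofs

### C.1 Proofs of the results in Sections 2 and 3

**Proof of Proposition 1.** Let $\mathcal U=\Pi_{\mathcal S}\mathcal R=\operatorname{Range}(\Pi_{\mathcal S}Q\Pi_{\mathcal S})$. This space has dimension $q$ and contains $\mathcal V$. Since $\theta\in\mathcal V$, part (iii) follows.

The orthogonal complement of $\mathcal U$ in $\mathcal S$ is $\mathcal S\cap\operatorname{Kernel}(Q)$. Its elements satisfy $Qb=0$ and $(Q+\omega P)b=\omega b$. We may therefore replace $\mathcal S$ by $\mathcal U$ in the definition of $C_\omega$.

The form $Q$ is positive definite on $\mathcal U$. Choose a basis of $\mathcal U$ with $b_k'Qb_l=1\{k=l\}$ and $b_k'Pb_l=\gamma_k1\{k=l\}$. The vectors with $\gamma_k=0$ span $\mathcal U\cap\mathcal R=\mathcal V$. Formula (2) gives (i), and hence the ordering and the ranks in (ii).

The differences vanish if and only if $\mathcal U=\mathcal V$, that is, $\Pi_{\mathcal S}\mathcal R\subseteq\mathcal R$. Since $\Pi_{\mathcal S}$ is symmetric, this is equivalent to (3). ∎

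**Proof of Theorem 1.** The tuning conditions imply $\omega_n=o(\sqrt n)$. Hence

$$
W=B_n+(\omega_n-1)P,\qquad B_n:=\check Q+P+\omega_n(\check P-P)\to_{\Pr}Q+P\succ0 .
$$

With probability tending to one, Lemma B.1 applies to $B_n$ with a fixed $K$. Because $P$ vanishes on $\mathcal V$, it gives $W_{\mathcal S}^+\to_{\Pr}Q_{\mathcal V}^+$ and $T_n:=I-(B_n)_{\mathcal V}^+B_n\to_{\Pr}I-Q_{\mathcal V}^+Q$. Using $(B_n)_{\mathcal V}^+P=0$ and $T_n'P=P$, we also obtain

$$
(\omega_n-1)W_{\mathcal S}^+P=T_n\Big(\frac{T_n'B_nT_n}{\omega_n-1}+P\Big)_{\mathcal T}^+P\to_{\Pr}(I-Q_{\mathcal V}^+Q)P_{\mathcal T}^+P,
$$

since $P$ is positive definite on $\mathcal T$. Thus $J_n:=W_{\mathcal S}^+W$ converges in probability to the matrix that multiplies $\eta$ in (4).

Let $\bar\theta$ minimize the criterion (1) over $\mathcal S$. Its first-order conditions give

$$
\|\bar\theta-J_n\check\beta\|\le\|W_{\mathcal S}^+\|\,\|w_{\mathcal A}\|=O_{\Pr}(\lambda_n)=o_{\Pr}(n^{-1/2}).
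$$

Since $J_n\theta=\theta$, the vector $\sqrt n(\bar\theta-\theta)$ has the limit (4).

The point $\bar\theta$ is the unrestricted minimizer if $|(W(\bar\theta-\check\beta))_j|\le w_j$ for all $j\notin\mathcal A$. The left side is $O_{\Pr}(\omega_n/\sqrt n)$, while $1/w_j=O_{\Pr}(1/(\sqrt n\lambda_n))$ for these $j$. The product is $O_{\Pr}(\omega_n/(n\lambda_n))=o_{\Pr}(1)$. So $\hat\theta=\bar\theta$ with probability tending to one. This proves (4) and, by consistency on $\mathcal A$, support recovery.

Finally, if $\eta=Q^+Z$, then $P\eta=0$ and $Q_{\mathcal V}^+QQ^+Z=Q_{\mathcal V}^+Z$. The covariance follows from $Q_{\mathcal V}^+QQ_{\mathcal V}^+=Q_{\mathcal V}^+$. ∎

### C.2 Proofs of the results in Section 4

**Proof of Theorem 2.** For (i), apply Lemma B.2 with $\mathcal E=\mathbb R^p$ and $\omega_n=1$. Then $b=\check\beta$ and $W_0^{-1}X_0'/n=X_0^+$.

For (ii), part (i) and (6) imply that, with probability tending to one, $w_j=0$ on $\mathcal A$ and $w_j=\infty$ elsewhere. On that event $\hat\theta=W_{\mathcal S}^+W\check\beta$. Also $t_n\le K$ eventually, so $\omega_n\delta_n\to0$. Lemma B.2 with $\mathcal E=\mathcal S$ gives the stated rate and $\|\hat\theta-\theta\|_\infty=o_{\Pr}(t_n)$. Hence no active coordinate of $\hat\theta$ vanishes.

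For (iii), put $B=X_0'X_0/n$. With probability tending to one, $B$ satisfies the conditions of Lemma B.1 with constant $2K$. Moreover $\|B_{\mathcal V}^+-Q_{\mathcal V}^+\|\to_{\Pr}0$. By (7),

$$
R_n:=(W_0)_{\mathcal S}^+-Q_{\mathcal V}^+=o_{\Pr}(1).
$$

The third line of Lemma B.2 now gives the first claim. The matrix $R_n$ is a function of $X_0$ with range in $\mathcal S$, and $\|X_0\Pi_{\mathcal S}\|=O_{\Pr}(\sqrt n)$. Assumption 2(c) therefore yields $u'R_nX_0'e/\sqrt n=o_{\Pr}(1)$. The remainder in the first line of Lemma B.2 is $o_{\Pr}(n^{-1/2})$ by (7). ∎

**Proof of Corollary 1.** Take $X_0=X\Pi$, $\zeta=\beta$ and $\Sigma_0=\Pi\Sigma\Pi$. Then $\|\Sigma_0-Q\|\le\delta_n$, so $\Sigma_0\succeq\Pi/(2K)$ eventually. Write $X_0=GF$, where $G$ is $n\times r$ standard Gaussian and $F'F=\Sigma_0$. Since $\kappa<1$, (F2) gives Assumption 2(a) after enlarging $K$.

Next let

$$
M=\mathbb E[XP\mid X_0]=GF\Sigma_0^+\Sigma P,\qquad N=XP-M .
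$$

We have $\|F\Sigma_0^+\|^2=\|\Sigma_0^+\|=O(1)$ and $\|\Sigma P\|=\|(\Sigma-Q)P\|\le\delta_n$. Thus $\|M\|=O_{\Pr}(\sqrt n\delta_n)$. The matrix $N$ is independent of $X_0$ and has independent $N(0,\Gamma)$ rows with $\Gamma\preceq P\Sigma P$. So $\|\Gamma\|\le\delta_n$ and $\operatorname{tr}\Gamma\le n\delta_n$, and (F2) gives Assumption 2(b). Assumption 2(c) is immediate.

In case (ii), (6) implies $|\mathcal A|\le K^2/t_n^2=o(n)$. By (F2), the active-block condition of Theorem 2(iii) holds.

Both statistics therefore equal $a'e+o_{\Pr}(1)$, with $a=\sqrt n(X_0^+)'u$ in (i) and $a=X_0Q_{\mathcal V}^+u/\sqrt n$ in (ii). In (i), (F3) gives

$$
\|a\|^2\overset{d}{=}\frac{n\,u'\Sigma_0^+u}{\chi^2_{n-r+1}}\to_{\Pr}\frac{v_0}{1-\kappa}.
$$

In (ii), $\|a\|^2\to_{\Pr}v$ by the law of large numbers. In both cases $a$ is independent of $e$ and rotationally invariant, so $\|a\|_\infty\to_{\Pr}0$. The Lindeberg theorem, applied conditionally on $a$, gives the limits.

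For the variance estimator, let $\check X=X(I-\check P)$ and $H=M+N$. Then

$$
Y-X\check\beta=(I-\check X\check X^+)\big\{e+X\check P\theta+H(\beta-\theta)\big\}.
$$

By Step 1 in the proof of Lemma B.2, the last two terms in braces are $o_{\Pr}(\sqrt n)$, and the projector has rank $n-r$ with probability tending to one. Given $X$, its quadratic form in $e$ then has mean $(n-r)\sigma^2$ and variance $O(n)$. Hence $\hat\sigma^2\to_{\Pr}\sigma^2$, and Theorem 2(iii) completes the proof. ∎

**Proof of Proposition 2.** (i) Since $h\in\mathcal V$ and $\|h\|\le K$, we have $\theta_c=\theta+ch/\sqrt n$. As $\sqrt nt_n\to\infty$, the support and condition (6) are preserved for bounded $c$. The log-likelihood ratio is

$$
\frac{c\,h'X'e}{\sigma^2\sqrt n}-\frac{c^2\|Xh\|^2}{2\sigma^2n}.
$$

Both $h'\Sigma h$ and $u'h$ tend to $v$. So (F5) applies with $\mathcal I=v/\sigma^2$ and $\dot g=v$, which gives the bound. Corollary 1(ii) holds along every bounded sequence $c_n$, which gives equality for $u'\hat\theta$.

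(ii) Let $a_t=(\cos(\pi/4+t),\sin(\pi/4+t))'$. Fix $\Sigma=a_0a_0'+(\delta/2)I$ and $\beta=a_0$, which determine the law of the data. For $t\in\{0,\delta/2\}$, the limit design $Q=a_ta_t'$ satisfies $\|\Sigma-Q\|\le\delta$, so $\delta_n\le2\delta$. The estimands $(\cos t)a_t$ have full support and are $\sin(\delta/2)$ apart. ∎

**Proof of Theorem 3(i).** Apply (F2) to each of the at most $p^{2s}$ sets of $\min(2s,p)$ columns. Since $s\log p=o(n)$, with probability tending to one uniformly over the class,

$$
\|Xh\|^2/n\ge h'Qh/4\qquad\text{for all $2s$-sparse }h .
$$

The projection of $e$ on the span of such a set of columns has norm at most $\sqrt{2s}+\sqrt{6s\log p}$ with probability at least $1-p^{-3s}$. A union bound gives $|e'Xh|\le4\sqrt{s\log p}\,\|Xh\|$ for all $2s$-sparse $h$, again with probability tending to one.

Take $h=\tilde\theta-\theta$ and $x=\|Xh\|/\sqrt n$. Because $\theta\in\operatorname{Range}(Q)$,

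$$
|\theta'h|\le(\theta'Q^+\theta)^{1/2}(h'Qh)^{1/2}\le4x .
$$

Comparing the criterion at $\tilde\theta$ and at $\theta$ gives

$$
x^2+\mu_n\|h\|^2\le2e'Xh/n-2\mu_n\theta'h\le16\mu_nx\le x^2+64\mu_n^2 .
$$

Hence $\|h\|\le8\sqrt{\mu_n}$. ∎

**Proof of Theorem 3(ii).** Set

$$
m=\lfloor p/8\rfloor,\quad d=2m+1,\quad k=p-2d+1,\quad s_0=\lfloor(s-1)/2\rfloor,\quad \epsilon^4=\frac{s\log p}{24n}.
$$

Then $k\ge p/2-1$, $s_0\ge s/4$ and $\epsilon\to0$.

*Step 1: a packing.* Among the $s_0$-subsets of $\{1,\dots,m\}$, the fraction sharing at least $s_0/2$ elements with a given subset is at most $2^{s_0}(s_0/m)^{s_0/2}$. Greedy selection gives at least $(m/(4s_0))^{s_0/2}$ subsets with pairwise overlaps below $s_0/2$. Let $\Psi$ consist of their indicator vectors divided by $\sqrt{s_0}$. Distinct members satisfy $1\le\|\psi-\tilde\psi\|^2\le2$. Since $s\le n\le\sqrt p$ eventually, we have $m/(4s_0)\ge p^{1/3}$ for large $n$, and so

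$$
\log|\Psi|\ge s\log p/24=n\epsilon^4 .
$$

*Step 2: the models.* Let $f=(z_0,z,\tilde z)\sim N(0,I_d)$ with $z,\tilde z\in\mathbb R^m$. The first $d$ regressors are $z_0$ and $(z_j\pm\epsilon\tilde z_j)/\sqrt2$ for $j\le m$. Write them as $Bf$, so that $B'B=\operatorname{diag}(1,I_m,\epsilon^2I_m)$.

For $\psi\in\Psi$, let $\ell=(1,0,\psi)/\sqrt2$, and let the columns of $F$ form an orthonormal basis of $\ell^\perp$. Take an independent $g\sim N(0,I_k)$ and an orthogonal matrix $O$ of order $d-1+k$. Define

$$
x=\Lambda\binom fg:=\begin{pmatrix}Bf\\ O'\binom{F'f}{g}\end{pmatrix}\in\mathbb R^p,\qquad \theta=\Lambda\binom\ell0=\binom{B\ell}0 .
$$

Then $Q=\Lambda\Lambda'$ and $\theta\in\operatorname{Range}(Q)$. The vector $\theta$ has $2s_0+1\le s$ nonzero entries, has norm at most one, and does not depend on $O$. The diagonal entries of $Q$ equal $1$ or $(1+\epsilon^2)/2$.

The nonzero eigenvalues of $Q$ are those of

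$$
\Lambda'\Lambda=\operatorname{diag}(B'B+I_d-\ell\ell',\,I_k).
$$

They are at most $2$. If $\iota$ is the first coordinate vector, then $B'B\succeq\iota\iota'$ and $\|\iota\iota'-\ell\ell'\|=1/\sqrt2$. So they are at least $1-1/\sqrt2>1/4$. Every such model therefore belongs to $\mathcal C(p,s)$.

*Step 3: the remaining regressors carry no information.* Draw $O$ from Haar measure. This bounds the supremum over the class from below. Let $\mathbf F$ and $G$ be the matrices whose rows are the $n$ draws of $f$ and $g$, and put $a=\mathbf F\ell$. The first $d$ columns of $X$ determine $\mathbf F$. The others form $(\mathbf FF,G)O$, whose Gram matrix is

$$
\mathbf F\mathbf F'+(GG'-aa').
$$

For a fixed matrix $U$, the law of $UO$ depends only on $UU'$. Thus the data are generated from $(\mathbf F,Y,GG'-aa')$ by a randomization that does not involve $\psi$.

The matrix $G$ is independent of $(\mathbf F,Y)$, and $\mathbb E\|a\|^2=n$. By Lemma B.3, replacing $GG'-aa'$ with $GG'$ changes every probability by at most $n/\sqrt{8(k-n-3)}\to0$, uniformly in $\psi$. It therefore suffices to consider randomized estimators based on $(\mathbf F,Y)$.

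*Step 4: Fano's inequality.* We have $x'\theta=f'B'B\ell=(z_0+\epsilon^2\tilde z'\psi)/\sqrt2$. The divergence between two laws of $(\mathbf F,Y)$ is therefore

$$
n\epsilon^4\|\psi-\tilde\psi\|^2/4\le\tfrac12\log|\Psi| .
$$

By (F4), every test for $\psi$ has maximal error probability at least $1/2-o(1)$. Distinct estimands are at least $\epsilon/\sqrt2$ apart, so an error below $\epsilon/3$ would identify $\psi$. Since $\epsilon/3\ge\sqrt{\mu_n}/7$, the bound follows.

The support also identifies $\psi$, so it cannot be recovered consistently. The smallest active coefficient is $\epsilon/(2\sqrt{s_0})$, and its ratio to $\sqrt{\log p/n}$ diverges. ∎

## D Proofs of supporting results

**Proof of Lemma B.1.** We have $Tb-b\in\mathcal V$ for every $b$, so $\mathcal S=\mathcal V\oplus T\mathcal T$. Moreover $\Pi_{\mathcal V}BT=0$, $P\Pi_{\mathcal V}=0$ and $PT=P$. The two summands are therefore orthogonal for the form $B+\omega P$. On the first, this form is $B$. On the second, its value at $Tb$ is $b'(T'BT+\omega P)b$. Formula (2), with a basis adapted to the decomposition, gives the identity.

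For the bound, note that $\|T\Pi_{\mathcal S}\|\le1+K^2$ and that $b'(T'BT+\omega P)b\ge\omega\varrho^2\|b\|^2$ on $\mathcal T$. ∎

**Proof of Lemma B.2.** In this proof, divide $X,X_0,M,N,Y,e$ by $\sqrt n$ without changing their names, and drop the index on $\delta_n$ and $\omega_n$. Put $H=M+N$ and $\xi=\zeta-\theta$. Then

$$
Y=X\theta+H\xi+e,\qquad \|M\|=O_{\Pr}(\delta),\qquad \|H\|=O_{\Pr}(\sqrt\delta).
$$

The variance proxies of $a'Nb$ and $a'e$ become $K\delta/n$ and $K/n$. We work on events whose probability tends to one.

*Step 1: rank recovery.* By Weyl's inequality, the $r$ largest singular values of $X$ are at least $1/(2K)$ and the others are at most $\|H\|$. Since $\|H\|^2=o_{\Pr}(\nu_n)$ and $\nu_n\to0$, the matrix $\check X=X(I-\check P)$ has rank $r$. It satisfies

$$
\|X\check P\|\le\|H\|,\qquad \|\check X-X_0\|\le2\|H\|,\qquad \check\beta=\check X^+Y,\qquad \check X^+X=I-\check P .
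$$

By (F1), $\|\check X^+-X_0^+\|=O_{\Pr}(\sqrt\delta)$. Next, $\check P-P=\Pi\check P-P(I-\check P)$, where

$$
\Pi\check P=X_0^+(X_0-\check X)\check P,\qquad (I-\check P)P=\check X^+(\check X-X_0)P .
$$

Hence $\|\check P-P\|=O_{\Pr}(\sqrt\delta)$.

*Step 2: the estimated kernel component of $\theta$.* Let $a=(X_0^+)'\theta$. Then $\|a\|\le K^2$ and $\theta=X_0'a=(X-H)'a$. Since $\check X^+X\check P=0$,

$$
\check PX'a=\check PX'(X_0^+-\check X^+)'\theta=O_{\Pr}(\delta).
$$

Step 1 also gives $\check PH'a=PN'a+O_{\Pr}(\delta)$. Therefore

$$
\check P\theta=-PN'a+O_{\Pr}(\delta). \tag{D.1}
$$

*Step 3: the projection as a least-squares problem.* Define

$$
D=\binom{\check X}{\sqrt\omega\,\check P}\Pi_{\mathcal E},\qquad D_0=\binom{X_0}{\sqrt\omega\,P}\Pi_{\mathcal E}.
$$

Then $D'D=\Pi_{\mathcal E}W\Pi_{\mathcal E}$ and $D_0'D_0=\Pi_{\mathcal E}W_0\Pi_{\mathcal E}$. Both $W$ and $W_0$ dominate $I/(4K^2)$, so $\|D^+\|,\|D_0^+\|\le2K$. By Step 1 and (F1),

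$$
\|D^+-D_0^+\|=O_{\Pr}(\sqrt{\omega\delta}). \tag{D.2}
$$

Since $W_{\mathcal E}^+=D^+(D^+)'$, and likewise for $W_0$, the third claim follows.

We have $W(\check\beta-\theta)=\check X'(Y-X\theta)-\omega\check P\theta$. Because $\theta\in\mathcal E$, this gives

$$
b-\theta=D^+\binom e0+D^+\binom{H\xi}{-\sqrt\omega\,\check P\theta}.
$$

By (D.1), the last stacked vector is $O_{\Pr}(\sqrt{\omega\delta})$. Applying (D.1), (D.2) and the bound on $M$,

$$
b-\theta=D^+\binom e0+D_0^+\binom{N\xi}{\sqrt\omega\,PN'a}+O_{\Pr}(\omega\delta). \tag{D.3}
$$

*Step 4: contrasts.* Multiply (D.3) by $u'$. Given $(X_0,N)$, the first term is sub-Gaussian with proxy $O(1/n)$. The second is a sum of two bilinear forms in $N$ whose vectors depend only on $X_0$. Given $X_0$, each is sub-Gaussian with proxy $O(\omega\delta/n)$. Taking the maximum over the $p$ coordinate vectors proves the second claim.

By (D.2) and Assumption 2(c), replacing $D^+$ with $D_0^+$ in the first term changes the contrast by $O_{\Pr}(\sqrt{\omega\delta/n})$. Finally,

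$$
u'D_0^+\binom e0=u'(W_0)_{\mathcal E}^+X_0'e,
$$

which has proxy $O(1/n)$. Restoring the scaling gives the first claim and the bound on its leading term. ∎

**Proof of Lemma B.3.** Let $\phi$ be the density in (F3), extended by zero to all symmetric matrices. It is continuously differentiable because $(k-n-1)/2>1$. Integrating along the shift and using Fubini's theorem bounds the distance by

$$
\tfrac12\int|\partial_{aa'}\phi|=\tfrac14\,\mathbb E\big|(k-n-1)\,a'(GG')^{-1}a-\|a\|^2\big| .
$$

By (F3), the variable inside the modulus has the law of $\|a\|^2\{(k-n-1)/\chi^2_{k-n+1}-1\}$. It has mean zero and variance $2\|a\|^4/(k-n-3)$. The Cauchy–Schwarz inequality completes the proof. ∎
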